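\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pb}{\mathcal{PB}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\pfof}[1]{\noindent\textbf{Proof of #1: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{ass}{Assumption}[section]

\begin{document}

\title{Uniqueness up to critical growth for impulse control of jump-diffusions, with a classification of solutions in an additive model}
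\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hamilton-Jacobi-Bellman quasi-variational inequality of finite-horizon combined stochastic and impulse control of jump-diffusions. Seydel proved uniqueness among viscosity solutions $u$ of smaller order than a strict supersolution $w$. We prove uniqueness under the condition $w-u\to\infty$, which lets $u$ have the same leading term as $w$. For this we need a second, strict supersolution $w_0$ such that the gap $w-w_0$ tends to infinity, dominates $w-u$ up to a factor, and has a volatility that passes an integral test. Examples show that the condition on $w-u$ and the integral test are both sharp. Under growth conditions on the data and a barrier condition, the unique solution is the value function, and it is continuous.

We then consider additive impulses on $\R^d$, taken from a compact neighbourhood of $0$ at a positive cost, with bounded Lipschitz coefficients and a Lipschitz terminal payoff bounded above. Here we determine exactly which nonnegative upper growth bounds give uniqueness of continuous solutions. If the cost is Lipschitz and the most economical impulses are interior, we show that every continuous solution, with no growth restriction, is determined by $\lim_n\M^nu$, where $\M$ is the intervention operator. The value function is the solution for which this limit is $-\infty$.
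\end{abstract}

\section{Introduction}

We consider a state process which, between interventions, follows the equation
\begin{equation}\label{SDE}
dX_t=\mu(t,X_{t-},\beta_t)\,dt+\sigma(t,X_{t-},\beta_t)\,dW_t+\int\ell(t,X_{t-},\beta_t,z)\,\overline N(dz,dt).
\end{equation}
Here $W$ is a Brownian motion, $\overline N(dz,dt)=N(dz,dt)-1_{|z|<1}\nu(dz)dt$ for a Poisson random measure $N$ with L\'evy measure $\nu$, and the control $\beta$ takes values in a compact metric space $B$. An impulse $\zeta_j$ at a stopping time $\tau_j$ moves the state from its current position $\check X_j$ to $\Gamma(\tau_j,\check X_j,\zeta_j)$. The problem ends at the time $\tau$ when the horizon $T$ is reached or the state leaves an open set $S$. Its value is
\begin{equation}\tag{MAX}
v(t,x)=\sup\,\E^{(t,x)}\Big[\int_t^\tau f(s,X_s,\beta_s)\,ds+\sum_{\tau_j\le\tau}K(\tau_j,\check X_j,\zeta_j)+g(\tau,X_\tau)\Big].
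\end{equation}

\textbf{Applications. } Problems of this form describe inventories, cash balances, exchange rates and portfolios with transaction costs \cite{BL,OS}. Often the payoff is unbounded, and an intervention is a translation of limited size with a fixed and a variable cost. A test case to keep in mind is
\begin{equation}\label{test}
S=\R,\qquad \Gamma=x+\zeta,\qquad |\zeta|\le2,\qquad K=-1-\zeta^2 .
\end{equation}

\textbf{Quasi-variational inequality. } Let $\A^\beta$ be the space-time generator of (\ref{SDE}) and $\M u=\sup_\zeta\{u(t,\Gamma)+K\}$ the intervention operator. The dynamic programming equation is
\begin{equation}\tag{QVI}
\min\big(-\sup_{\beta\in B}\{\A^\beta u+f^\beta\},\,u-\M u\big)=0\qquad\text{in }[0,T)\times S .
\end{equation}
The main theorem of Seydel \cite{Se} identifies $v$ as its unique viscosity solution of order $|x|^p$. The central hypothesis is the existence of a smooth strict supersolution $w$ with $w/|x|^p\to\infty$.

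For (\ref{test}) this hypothesis fails whenever $p\ge1$. Indeed, $w\ge\M w$ gives $w(t,x\pm1)\le w(t,x)+2$, so no supersolution grows faster than $2|x|$. The obstruction is real: the function $2x$ is a fixed point of $\M$, and it produces solutions other than $v$. For bounded Lipschitz coefficients and a Lipschitz payoff $g$ bounded above, our results show that $v$ is the only continuous solution with $2|x|-u\to\infty$, however slowly. They also give infinitely many continuous solutions with $u-2x^+$ bounded above.\medskip

\textbf{Contribution. Literature. } Our first result, Theorem \ref{thm_comp}, extends the comparison theorem of \cite{Se} in the same general setting: arbitrary open $S$, general impulses, degenerate diffusion and jumps of infinite activity. In addition to the case $u=o(w)$, it covers the case $w-u\to\infty$. The new case requires a strict supersolution $w_0$ below $w$, an integral test on the volatility of $w-w_0$, and the bound $w-u\le C(w-w_0)$. Theorem \ref{thm_main} adds existence and identifies the solution with $v$, under growth and barrier conditions on the data. Theorem \ref{thm_add} treats the additive model of Assumption \ref{assA} and describes what happens where uniqueness breaks down. When the cost is Lipschitz and the most economical impulses are interior, the continuous solutions are classified by $\lim_n\M^nu$.

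Convex combinations with a strict supersolution go back to K.~Ishii \cite{Is}. Kharroubi, Ma, Pham and Zhang \cite{KMPZ} prove uniqueness in the class of linear growth under a hypothesis of the same kind as in \cite{Se}. Perninge \cite{Pe} allows all polynomial growth rates, for impulses with $|\Gamma|\le C\vee|x|$. Neither hypothesis holds for (\ref{test}). Tang and Yong \cite{TY} and Davis, Guo and Wu \cite{DGW} use unbounded impulse sets and subadditive costs, so that successive impulses can be merged. That model is different from ours and also excludes (\ref{test}). We know of no published uniqueness or classification theorem for (QVI) at the critical growth rate.

The main new step is to combine supersolutions nonlinearly. The inequality $u\ge\M u$ is preserved by every monotone operation that commutes with the addition of constants, and in particular by a smoothed maximum. This gives supersolutions that are close to $w_0$ on compact sets and within a constant of $w$ everywhere. We then lower the weight of $w_0$ in a convex combination step by step, in the spirit of Hanouzet and Joly \cite{HJ}. For the classification we run a maximum principle along an infinite chain of impulses, penalising only the part of the state that is not due to impulses.

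Several tools come from elsewhere. The integral test is the martingale criterion of Delbaen and Shirakawa \cite{DS}, which governs uniqueness for linear one-dimensional equations by Bayraktar and Xing \cite{BX}. Fixed points of $\M$ are harmonic functions of max-plus potential theory, and we obtain them as horofunctions as in Akian, Gaubert and Walsh \cite{AGW}; see \cite{IM} for a related theory of first order equations. Existence is proved by the stochastic Perron method of Bayraktar and S\^irbu \cite{BS}. Rokhlin \cite{Ro} adapted that method to exit times, and Belak, Christensen and Seifried \cite{BCS} to impulses; both take a comparison principle as a hypothesis. The nonlocal maximum principle follows \cite{JK,BI}.\medskip

\textbf{Contents. } Section \ref{sec_model} contains the model, the theorems and a discussion of the assumptions. Section \ref{sec_prob} collects probabilistic facts, which Section \ref{sec_ex} uses for existence. Comparison is proved in Section \ref{sec_uni}, independently of these two sections. Section \ref{sec_add} deals with additive impulses. A lemma on semijets is proved in the appendix.\medskip

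\textbf{Notation. } We put $E=[0,T]\times\R^d$, $S_T=[0,T)\times S$, $\partial^+S_T=E\setminus S_T$ and $\jb x=(1+|x|^2)^{1/2}$. For $y=(t,x)$ and $\xi\in\R^d$ we write $y+\xi=(t,x+\xi)$. Open sets and the semicontinuous envelopes $u^*,u_*$ are taken relative to $E$. For functions on $E$, the statements $u\to\infty$ and $u=o(w)$ refer to $|x|\to\infty$, uniformly in $t$. The symbols $\nabla$ and $D^2$ denote derivatives in $x$. The constant $C$ may change from line to line.

\section{Model and main results}\label{sec_model}

Fix $m>0$, and let $\pb$ be the space of functions on $E$ with $|u|\le C_u\jb x^m$. A \emph{jump bound} is a measurable function $\gamma\ge0$ that is bounded on $\{|z|<1\}$ and satisfies
\[
\int_{|z|<1}\gamma^2\,d\nu+\int_{|z|\ge1}\gamma^m\,d\nu<\infty .
\]
The set of impulses allowed at $y$ is denoted by $Z(y)\subset\R^d$.

\begin{ass}\label{assV}
\begin{enumerate}[(V1)]
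\item $\Gamma$ and $K$ are continuous. The sets $Z(y)$ are non-empty and compact, and depend continuously on $y\in E$ in the Hausdorff metric.
\item $\ell$ is measurable, and $\mu$, $\sigma$, $f$ and each $\ell(\cdot,\cdot,z)$ are continuous on $S_T\times B$.
\item For each compact $Q\subset S_T$ there is a jump bound $\gamma$ with $|\ell(y,\beta,z)|\le\gamma(z)$ on $Q\times B$.
\item Locally in $S_T$ and uniformly in $\beta$, the maps $x\mapsto\mu$, $x\mapsto\sigma$ and $x\mapsto\ell\,1_{|z|<1}\in L^2(\nu)$ are Lipschitz.
\end{enumerate}
\end{ass}

\textbf{Parabolic HJBQVI. } Write $f^\beta=f(\cdot,\beta)$ and, with coefficients evaluated at $(y,\beta)$,
\begin{align*}
\A^\beta\varphi(y)&=\varphi_t+\mu\cdot\nabla\varphi+\tfrac12\tr(\sigma\sigma^TD^2\varphi)+\int\big[\varphi(y+\ell)-\varphi(y)-\nabla\varphi(y)\cdot\ell\,1_{|z|<1}\big]\nu(dz),\\
\M u(y)&=\sup_{\zeta\in Z(y)}\{u(t,\Gamma(y,\zeta))+K(y,\zeta)\}.
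\end{align*}
The equation is
\begin{equation}\label{qvi}
\begin{aligned}
\min\big(-\sup_{\beta}\{\A^\beta u+f^\beta\},\,u-\M u\big)&=0&&\text{in }S_T,\\
\min(u-g,\,u-\M u)&=0&&\text{in }\partial^+S_T.
\end{aligned}
\end{equation}
A \emph{test function} is an element of $\pb\cap C^{1,2}(E)$. For a test function $\varphi$, dominated convergence shows that $\A^\beta\varphi(y)$ is continuous on $S_T\times B$. By (V1) and Berge's maximum theorem, $\M$ preserves upper and lower semicontinuity, and the supremum is attained for upper semicontinuous (usc) functions. We use the notion of solution of \cite{Se}.

\begin{definition}[Viscosity solution]
A function $u\in\pb$ is a subsolution if the following holds at every $y$ with $u^*(y)>\M u^*(y)$. If $y\in\partial^+S_T$, then $u^*(y)\le g(y)$. If $y\in S_T$, then $\sup_\beta(\A^\beta\varphi+f^\beta)(y)\ge0$ for all test functions $\varphi\ge u^*$ with $\varphi(y)=u^*(y)$.

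It is a supersolution if $u_*\ge\M u_*$ on $E$, $u_*\ge g$ on $\partial^+S_T$, and $\sup_\beta(\A^\beta\varphi+f^\beta)(y)\le0$ for all $y\in S_T$ and all test functions $\varphi\le u_*$ with $\varphi(y)=u_*(y)$. It is a solution if it is both.
\end{definition}

Since $\A^\beta$ is local in time, it is enough that the inequality between $\varphi$ and $u$ holds for times near that of $y$. A \emph{classical supersolution} is a test function $w$ with $\A^\beta w+f^\beta\le0$ on $S_T\times B$, $w\ge g$ on $\partial^+S_T$ and $w\ge\M w$ on $E$. We call it \emph{strict} if $w>\M w$ at every point.

\begin{definition}[Moderate pair]\label{def_pair}
Let $w_0$ be a strict classical supersolution and $w$ a classical supersolution, with $G:=w-w_0\ge1$ and $G\to\infty$. Put $\Delta=G(y+\ell)/G(y)-1$. The pair $(w_0,w)$ is moderate if, on $S_T\times B$,
\begin{equation}\label{vol}
\frac{|\sigma^T\nabla G|^2}{G^2}+\int_{|\Delta|\le1/2}\Delta^2\,d\nu\le a(G),\qquad\int_{|\Delta|>1/2}|\Delta|^q\,d\nu\le C,
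\end{equation}
for some $q\in(1,2]$ and some continuous nondecreasing function $a\ge1$ with
\begin{equation}\label{osgood}
\int_1^\infty\frac{dr}{r\,a(r)}=\infty .
\end{equation}
\end{definition}

\textbf{Assumptions and main results. } Part (a) of the next theorem contains the parabolic comparison theorem of \cite{Se}. Part (b) is new.

\begin{theorem}[Comparison]\label{thm_comp}
Let Assumption \ref{assV} hold, let $u$ be a subsolution of (\ref{qvi}), and let $V$ be a supersolution. Then $u^*\le V_*$ on $E$ in each of the following cases.
\begin{enumerate}[(a)]
\item There is a strict classical supersolution $w_0\to\infty$ with $u^++V^-=o(w_0)$.
\item There is a moderate pair $(w_0,w)$ with $w-u\to\infty$ and $w-V\le CG$.
\end{enumerate}
\end{theorem}

For the control problem we need more on the data.

\begin{ass}\label{assE}
\begin{enumerate}[(E1)]
\item $m\ge2$, and (V2), (V4) hold with $E$ in place of $S_T$. Moreover $|\mu|+|\sigma|+|\Gamma|\le C\jb x$ and $|\ell|\le\gamma(z)\jb x$ for a jump bound $\gamma$.
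\item $g$ is continuous, $|f|+|g|+|K|\le C\jb x^m$, and $f,g\ge-C\jb x^p$ for some $p\in[0,m]$.
\item Every $y_0\in[0,T)\times\partial S$ has a barrier. This is a bounded continuous function $\Theta\ge0$ on $E$ with $\Theta(y_0)=0$ which, for some neighbourhood $O$ of $y_0$, is $C^{1,2}$ in $O\cap S_T$ and satisfies $\A^\beta\Theta\le-1$ there for all $\beta$.
\end{enumerate}
\end{ass}

All other points of $\partial^+S_T$ have barriers automatically: take $T-t$ at the terminal time, and $0$ outside $\overline S$.

We work on a filtered probability space with the usual conditions that carries $W$ and $N$. An \emph{initial datum} is a pair $(\tau_0,\xi_0)$, where $\tau_0\le T$ is a stopping time and $\xi_0\in L^m(\F_{\tau_0})$. A strategy $\alpha$ consists of a predictable $B$-valued process $\beta$ and of impulses chosen recursively as follows. Let $X^j$ solve (\ref{SDE}) from $(\tau_j,\xi_j)$, and let $e_j$ be the first time $s\ge\tau_j$ with $(s,X^j_s)\notin S_T$. The controller chooses a stopping time $\tau_{j+1}\in[\tau_j,e_j]\cup\{\infty\}$. If it is finite, put $\check X_{j+1}=X^j_{\tau_{j+1}}$. The controller then chooses an $\F_{\tau_{j+1}}$-measurable $\zeta_{j+1}\in Z(\tau_{j+1},\check X_{j+1})$, and $\xi_{j+1}=\Gamma(\tau_{j+1},\check X_{j+1},\zeta_{j+1})$. Thus, as in \cite{Se}, impulses may be simultaneous and may be given at the moment of exit. If $n$ is the number of impulses, the payoff is
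\[
J(\alpha)=\sum_{j=0}^n\int_{\tau_j}^{\tau_{j+1}\wedge e_j}f(s,X^j_s,\beta_s)\,ds+\sum_{j=1}^nK(\tau_j,\check X_j,\zeta_j)+g(e_n,X^n_{e_n}).
\]
A strategy is \emph{admissible} if $n<\infty$ almost surely, and if $\sum_j|K(\tau_j,\check X_j,\zeta_j)|$ and the supremum of $|x|^m$ over all visited states are integrable. The value $v(t,x)$ is the supremum of $\E J(\alpha)$ over admissible strategies with initial datum $(t,x)$.

\begin{theorem}[Existence and uniqueness]\label{thm_main}
Let Assumptions \ref{assV} and \ref{assE} hold, and let $(w_0,w)$ be a moderate pair with $|w|+\jb x^p\le CG$. Then $v$ is continuous on $E$, and $-C\jb x^p\le v\le w_0$. It is the unique viscosity solution $u$ of (\ref{qvi}) with
\begin{equation}\label{class}
w-u\to\infty\qquad\text{and}\qquad w-u\le C_uG .
\end{equation}
\end{theorem}

\textbf{Additive impulses. } The third theorem concerns the following model, in which $m=2$.

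\begin{ass}\label{assA}
$S=\R^d$, $\Gamma=x+\zeta$ and $K=-c(\zeta)$. The set $Z$ is a fixed compact neighbourhood of $0$, and $c>0$ is continuous on $Z$. The functions $\mu,\sigma,f$ and $\ell(\cdot,\cdot,z)$ are continuous on $E\times B$. Uniformly in $\beta$, the first three are bounded and Lipschitz in $(t,x)$, and $\ell(\cdot,\beta,z)$ has supremum norm and Lipschitz constant at most $\gamma(z)$, for a jump bound $\gamma$. The payoff $g=g(x)$ is Lipschitz and bounded above.
\end{ass}

The cost of a displacement $x$, when fractions of impulses are allowed, is
\[
h(x)=\min\Big\{\sum_jt_jc(\zeta_j):\ t_j\ge0,\ \zeta_j\in Z,\ \sum_jt_j\zeta_j=x\Big\}.
\]
A \emph{fixed point} is a function $b:\R^d\to\R$ with $\M b=b$. By Lemma \ref{lem_basic} below, every continuous $u$ with $u\ge\M u$ has linear growth, so membership in $\pb$ is no restriction. For such $u$ the sequence $\M^nu$ decreases, and we call
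\[
u_\infty:=\lim_{n\to\infty}\M^nu:\ E\to[-\infty,\infty)
\]
the \emph{trace at infinity} of $u$.

\begin{theorem}[Continuous solutions in the additive model]\label{thm_add}
Let Assumption \ref{assA} hold. Then $v$ is a continuous solution of (\ref{qvi}), and the following statements hold.
\begin{enumerate}[(i)]
\item Every continuous solution $u$ satisfies $v\le u\le h+C_u$, and
\[
u=v\quad\Longleftrightarrow\quad h-u\to\infty\quad\Longleftrightarrow\quad u_\infty\equiv-\infty .
\]
\item For each Lipschitz fixed point $b$ there is a continuous solution $u\le b^++C$ with $u_\infty(T,\cdot)=b$. For any $\Phi:\R^d\to[0,\infty)$, the function $v$ is the only continuous solution with $\sup(u-\Phi)<\infty$ if and only if no Lipschitz fixed point $b$ has $\sup(b-\Phi)<\infty$.
\item Suppose also that
\begin{equation}\label{tight}
c\text{ is Lipschitz,}\qquad\{\zeta\in Z:c(\zeta)=h(\zeta)\}\subset\operatorname{int}Z .
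\end{equation}
Then every continuous solution $u$ is Lipschitz in $x$, and is the smallest continuous supersolution above $u_\infty$. Two continuous solutions satisfy $u\le u'$ if and only if $u_\infty\le u'_\infty$. In particular, $u_\infty$ determines $u$.
\end{enumerate}
\end{theorem}

\textbf{Discussion of the assumptions. } Assumption \ref{assE} involves only the data, whereas the existence theorem of \cite{Se} assumes growth and boundary properties of $v$ itself. We do not claim that one set of hypotheses contains the other. Theorem \ref{thm_comp} can be combined with either: whenever $v$ is known to be a solution and satisfies (\ref{class}) for a moderate pair, it is continuous and unique in that class. Moderate pairs are often explicit.

\begin{example}\rm
Let Assumptions \ref{assV} and \ref{assE} hold with $0<p<m$. Suppose that $f^++g^+=o(|x|^p)$ uniformly in $\beta$, that $K<0$, and that $\lambda(\jb\Gamma^p-\jb x^p)\le-K$ for some $\lambda>0$. So outward impulses are allowed, at a price. Choose $A\ge0$ with $\A^\beta\jb x^p\le(A-1)\jb x^p$. For large $C$, the functions $w=\lambda e^{-At}\jb x^p+C(T-t+1)$ and $w_0=w/2$ are classical supersolutions, and $w_0$ is strict. We have $|\Delta|\le C\gamma$ where $\gamma\le1/2$, and $|\Delta|\le C\gamma^p$ elsewhere. Hence (\ref{vol}) holds with constant $a$ and $q=2\wedge(m/p)$, and Theorem \ref{thm_main} applies.
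\end{example}

The condition $w-u\to\infty$ cannot be weakened to $w\ge u$, even if the terminal values are prescribed.

\begin{example}\rm
In (\ref{test}) we have $h=2|x|$, and $c=h$ only at $\zeta=\pm1$, so (\ref{tight}) holds. Let $\mu,\sigma,\ell,f,g$ vanish. Then $v=0$, and $(0,2\jb x)$ is a moderate pair. Let $r:[0,T)\to[0,\infty)$ be continuous and nondecreasing with $r(T-)=\infty$, and put $u=(2x-r(t))^+$, $u(T,\cdot)=0$. This function is continuous, nonincreasing in $t$, and satisfies $u\ge\M u$. Where $2x\ge r(t)$ we have $u=\M u$, and elsewhere $u$ vanishes locally. So $u$ is a solution with $0\le u\le w$.
\end{example}

Condition (\ref{osgood}) is sharp as well. The mechanism is the one in \cite{DS,BX}.

\begin{example}\rm
Let $a\ge1$ be nondecreasing and locally Lipschitz, with $\int_1^\infty dr/(ra(r))<\infty$. Take $m=1$, $S=(2,\infty)$, $\sigma=x\sqrt{a(x)}$, $\mu=\ell=f=g=0$, $\Gamma=x$ and $K=-1$. Let $w_0=0$, and let $w\ge1$ be smooth and equal to $|x|$ for $|x|\ge2$. All of Definition \ref{def_pair} holds except (\ref{osgood}). Put
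\[
k(x)=2T+\int_2^x\!\int_r^\infty\frac{2\,ds}{s\,a(s)}\,dr,\qquad u=\frac{\big((T-t)x-k(x)\big)^+}{2T}\quad(x\ge2),
\]
and $u=0$ for $x<2$. Then $u$ vanishes on $\partial^+S_T$, and $u_t+\frac12\sigma^2u_{xx}=0$ where $u>0$. So $u$ is a subsolution, and $w-u\ge|x|/2$. Since $k=o(x)$, it is not below the supersolution $0$.
\end{example}

\section{Probabilistic properties}\label{sec_prob}

In this section and the next, Assumptions \ref{assV} and \ref{assE} hold. For every predictable $\beta$ and initial datum $(\theta,\xi)$, equation (\ref{SDE}) has a unique strong solution. It is quasi-left-continuous, and Kunita's inequality and Gronwall's lemma give (see \cite{Ap})
\begin{equation}\label{moment}
\E\Big[\sup_{\theta\le s\le T}\jb{X_s}^m\,\Big|\,\F_\theta\Big]\le C\jb\xi^m .
\end{equation}

\begin{lemma}\label{lem_dynkin}
Let $O\subset S_T$ be open, and let $\varphi\in\pb$ be continuous on $E$ and $C^{1,2}$ in $O$. Let $\varrho\ge\theta$ be a stopping time no later than the exit time of $(s,X_s)$ from $O$. If $\A^\beta\varphi+f^\beta\le0$ on $O\times B$, then
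\[
\E\Big[\int_\theta^\varrho f(s,X_s,\beta_s)\,ds+\varphi(\varrho,X_\varrho)\,\Big|\,\F_\theta\Big]\le\varphi(\theta,\xi).
\]
If the control is a constant $\beta$ with $\A^\beta\varphi+f^\beta\ge0$ on $O$, the reverse inequality holds.
\end{lemma}

\pf Exhaust $O$ by open sets $O_k$ with compact closure in $O$, and let $\varrho_k$ be their exit times. Approximate $\varphi$ locally uniformly by test functions that have a common growth bound and equal $\varphi$ on a fixed neighbourhood of $\overline O_k$. By (V3), their generators converge to $\A^\beta\varphi$ uniformly on $O_k\times B$. It\^o's formula and (\ref{moment}) therefore give the claim for $\varrho\wedge\varrho_k$. By quasi-left-continuity, $\varrho_k$ increases to the exit time from $O$, and $X_{\varrho\wedge\varrho_k}\to X_\varrho$ almost surely. Dominated convergence finishes the proof. \eop

\textbf{Stochastic sub- and supersolutions. } Let $\V^+$ be the set of continuous $V\in\pb$ such that $\E[J(\alpha)|\F_\theta]\le V(\theta,\xi)$ for every initial datum $(\theta,\xi)$ and \emph{every} admissible $\alpha$. Let $\V^-$ be the set of continuous $U\in\pb$ such that, for every initial datum, $\E[J(\alpha)|\F_\theta]\ge U(\theta,\xi)$ for \emph{some} admissible $\alpha$. Clearly $U\le v\le V$ for all such $U$ and $V$.

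The part of an admissible strategy after a stopping time is admissible. By (\ref{moment}), admissibility is also preserved when two strategies are pasted along an $\F_\theta$-event, and when a strategy is preceded by one impulse or by a period without impulses.

\begin{lemma}\label{lem_classes}
$\V^+$ is closed under finite minima and contains every classical supersolution. $\V^-$ is closed under finite maxima and under $\M$, and contains $-C\jb x^p$ for large $C$.
\end{lemma}

\pf The claim on minima is clear, and the claim on maxima follows by pasting. For a classical supersolution $w$, use Lemma \ref{lem_dynkin} between impulses, $w\ge\M w$ at impulses and $w\ge g$ at the end. This bounds by $w(\theta,\xi)$ the conditional expectation of the payoff in which everything after the $j$-th impulse is replaced by $w(\tau_j,\xi_j)$. Admissibility allows us to let $j\to\infty$.

For $U\in\V^-$, give at once an impulse that attains $\M U(\theta,\xi)$, selected measurably, and continue with the strategy belonging to $U$. This shows $\M U\in\V^-$. For the last claim, give no impulses and use (\ref{moment}) and Jensen's inequality. \eop

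\begin{lemma}\label{lem_bump}
Let $O\subset E$ be open, and let $\varphi\in\pb$ be continuous on $E$ and $C^{1,2}$ in $O\cap S_T$.
\begin{enumerate}[(i)]
\item Let $V\in\V^+$. Suppose that $\varphi\ge V$ outside $O$, $\varphi\ge\M V$ on $O$, $\varphi\ge g$ on $O\cap\partial^+S_T$, and $\A^\beta\varphi+f^\beta\le0$ on $O\cap S_T$ for all $\beta$. Then $\varphi\in\V^+$.
\item Let $U\in\V^-$. Suppose that $\varphi\le U$ outside $O$, $\varphi\le g$ on $O\cap\partial^+S_T$, and $\A^\beta\varphi+f^\beta\ge0$ on $O\cap S_T$ for one fixed $\beta$. Then $\varphi\in\V^-$.
\end{enumerate}
\end{lemma}

\pf (i): Given an admissible strategy, let $\varrho$ be the minimum of $\tau_1$ and the exit time of $(s,X^0_s)$ from $O\cap S_T$. Put $Y=(\varrho,X^0_\varrho)$, and consider the conditional expectation, given $\F_\varrho$, of the payoff from $\varrho$ on. If $Y\notin O$, it is at most $V(Y)$. If $Y\in O$ and $\tau_1=\varrho$, it is at most $K(Y,\zeta_1)+V(\tau_1,\xi_1)\le\M V(Y)$. In the remaining case $Y\in O\cap\partial^+S_T$ and $\tau_1=\infty$, so it equals $g(Y)$. In all cases it is at most $\varphi(Y)$, and Lemma \ref{lem_dynkin} applies.

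(ii): Use the constant control $\beta$ and no impulses until the exit from $O\cap S_T$. If the exit point is outside $O$, continue with the strategy belonging to $U$. Otherwise stop and receive $g$. Now apply Lemma \ref{lem_dynkin}. \eop

\section{Existence}\label{sec_ex}

\begin{proposition}\label{prop_perron}
Suppose that a classical supersolution exists. Then $\overline v=\inf\V^+$ is an usc subsolution of (\ref{qvi}), and $\underline v=\sup\V^-$ is a lower semicontinuous (lsc) supersolution.
\end{proposition}

\pf Semicontinuity is clear, and both functions belong to $\pb$ by Lemma \ref{lem_classes}. If a continuous function is strictly above $\overline v$ on a compact set, then it is strictly above a single member of $\V^+$ there; this follows by taking the minimum over a finite cover. The symmetric statement holds for $\underline v$. Given $y_0\in E$, we put
\[
\vartheta(y)=(1+|y-y_0|^2)^{m/2}-1 .
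\]

\textbf{$\overline v$ is a subsolution. } Let $\overline v(y_0)>\M\overline v(y_0)$. The covering argument on the compact set $Z(y_0)$ gives $V_0\in\V^+$ with $\M V_0(y_0)<\overline v(y_0)$.

Suppose that $y_0\in\partial^+S_T$ and $\overline v(y_0)>g(y_0)$. Choose $r<\overline v(y_0)$ and a bounded neighbourhood $O$ of $y_0$, as in (E3), on which $g\le r$ and $\M V_0\le r$. Let $\varphi=r+C_1\vartheta+C_2\Theta$. For large $C_1$ we have $\varphi\ge V_0$ outside $O$. For large $C_2$ we then have $\A^\beta\varphi+f^\beta\le0$ on $O\cap S_T$. Lemma \ref{lem_bump} gives $\varphi\in\V^+$, which contradicts $\varphi(y_0)<\overline v(y_0)$.

Suppose that $y_0\in S_T$, and that a test function $\varphi$ touches $\overline v$ from above at $y_0$ with $\sup_\beta(\A^\beta\varphi+f^\beta)(y_0)<0$. Fix $C>0$ with $\varphi+C\jb x^m\ge V_0+1$. Add to $\varphi$ a small multiple of $\vartheta$, and also $C\jb x^m$ multiplied by a smooth cut-off that equals $0$ for $|x|\le R$ and $1$ for $|x|\ge2R$. By (V3), the strict inequality at $y_0$ survives if $R$ is large. Now $\varphi>\overline v$ except at $y_0$, and $\varphi\ge V_0+1$ outside a compact set.

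Choose a neighbourhood $O\subset S_T$ of $y_0$ with $\A^\beta\varphi+f^\beta\le0$ on $O\times B$ and $\inf_O(\varphi-\M V_0)>0$. The covering argument gives $V\in\V^+$ with $V\le V_0$ and $\inf_{E\setminus O}(\varphi-V)>0$. By Lemma \ref{lem_bump}, $\varphi-\eta\in\V^+$ for small $\eta>0$. This is again a contradiction.

\textbf{$\underline v$ is a supersolution. } We have $\underline v\ge\M U$ for all $U\in\V^-$. Exchanging suprema gives $\underline v\ge\M\underline v$. Fix $U_0\in\V^-$.

Let $y_0\in\partial^+S_T$ and $r<g(y_0)$. With $O$ small and $C_1,C_2$ chosen as above, $r-C_1\vartheta-C_2\Theta$ satisfies Lemma \ref{lem_bump}(ii) with $U=U_0$. Hence $\underline v(y_0)\ge g(y_0)$.

Let $\varphi$ touch $\underline v$ from below at $y_0\in S_T$, and suppose $(\A^\beta\varphi+f^\beta)(y_0)>0$ for some $\beta$. After subtracting two terms like those added above, we have $\varphi<\underline v$ except at $y_0$, and $\varphi\le U_0-1$ outside a compact set. Let $O\subset S_T$ be a neighbourhood of $y_0$ on which $\A^\beta\varphi+f^\beta\ge0$. The covering argument gives $U\in\V^-$ and $\eta>0$ with $\varphi+\eta\le U$ outside $O$. Then $\varphi+\eta\in\V^-$, which contradicts $\varphi(y_0)=\underline v(y_0)$. \eop

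\pfof{Theorem \ref{thm_main}} By Lemma \ref{lem_classes}, $-C\jb x^p\le\underline v\le v\le\overline v\le w_0$. Hence $w-\overline v\ge G\to\infty$ and $w-\underline v\le CG$. Theorem \ref{thm_comp}(b), proved in the next section, gives $\overline v\le\underline v$. So $v=\overline v=\underline v$ is a continuous solution that satisfies (\ref{class}). Uniqueness follows from the same theorem. \eop

\section{Uniqueness}\label{sec_uni}

Only Assumption \ref{assV} is used in this section. For an lsc function $V$, we say that $\A V+f\le r$ holds \emph{in the viscosity sense} at $y$ if $\sup_\beta(\A^\beta\varphi+f^\beta)(y)\le r$ for all test functions $\varphi$ touching $V$ from below at $y$.

\subsection{Viscosity solutions: a pointwise form}

For $\varphi$ of class $C^{1,2}$ near $y\in S_T$, put
\begin{align*}
H^\beta[\varphi,u](y)={}&\varphi_t+\mu\cdot\nabla\varphi+\tfrac12\tr(\sigma\sigma^TD^2\varphi)+f^\beta\\
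&+\int\big[u(y+\ell)-u(y)-\nabla\varphi(y)\cdot\ell\,1_{|z|<1}\big]\nu(dz).
\end{align*}

\begin{lemma}\label{lem_point}
\begin{enumerate}[(i)]
\item Let $u$ be an usc subsolution with $u(y)>\M u(y)$, and let $u-\varphi$ have a local maximum at $y$. Then $0\le H^\beta[\varphi,u](y)<\infty$ for some $\beta$.
\item Let $V\in\pb$ be lsc with $\A V+f\le r$ in the viscosity sense at $y$, and let $V-\varphi$ have a local minimum at $y$. Then $-\infty<H^\beta[\varphi,V](y)\le r$ for all $\beta$.
\end{enumerate}
\end{lemma}

\pf (i): We may assume that $\varphi(y)=u(y)$, and that $\varphi>u$ elsewhere on a closed ball $Q$ around $y$. Take smooth $u_k\in\pb$ decreasing to $u$. Take cut-offs $\theta_j$ that equal $1$ near $y$ and have supports in $Q$ shrinking to $y$. By compactness there is $k_j\ge j$ with $u_{k_j}\le\varphi$ on $Q\cap\{\theta_j<1\}$. The test function $\varphi_j=\theta_j\varphi+(1-\theta_j)u_{k_j}$ touches $u$ from above at $y$. So $(\A^{\beta_j}\varphi_j+f^{\beta_j})(y)\ge0$ for some $\beta_j$, and we may assume $\beta_j\to\beta$.

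We have $\varphi_j\le\varphi$ on $Q$ and $\varphi_j\le u_1$ outside $Q$. Hence the integrands in $\A^{\beta_j}\varphi_j(y)$, and the one in $H^\beta$, are at most $C\gamma^21_{|z|<1}+C(1+\gamma^m)1_{|z|\ge1}$. Also $\limsup_j\varphi_j(y_j)\le u(y')$ whenever $y_j\to y'$. Fatou's lemma gives the claim. The proof of (ii) is symmetric, with $\beta$ fixed. \eop

\subsection{A maximum principle}

\begin{proposition}\label{prop_max}
Let $u$ be an usc subsolution, let $\bar y=(\bar t,\bar x)\in S_T$, and let $I$ be a neighbourhood of $\bar t$ in $[0,T]$. Let $V$ be lsc on $I\times\R^d$ with $|V|\le C\jb x^m$. Suppose that $\A V+f\le-\eta<0$ in the viscosity sense near $\bar y$. If $u-V$ attains its maximum over $I\times\R^d$ at $\bar y$, then $u(\bar y)\le\M u(\bar y)$.
\end{proposition}

\pf Suppose that $u(\bar y)>\M u(\bar y)$. By adding to $V$ a small multiple of $(1+|y-\bar y|^2)^{m/2}$ and decreasing $\eta$, we may assume that the maximum is strict. Let $Q=\{y\in E:|t-\bar t|\le2r,\ |x-\bar x|\le2r\}$. Take $r$ so small that $Q\subset S_T\cap(I\times\R^d)$, and that (V4) and the inequality for $V$ hold on $Q$. Take $\gamma$ from (V3), and put $\mathcal N=\{|z|<1,\ \gamma(z)\le r\}$. Then $\nu(\mathcal N^c)<\infty$.

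\textbf{Step 1. } Let $\|(t,x)\|^2=t^2/\delta+|x|^2/\varepsilon$. Let $(\hat y,\hat y')$ be the maximum point of $u(y)-V(y')-\frac12\|y-y'\|^2$ on $Q\times Q$ given by Lemma \ref{lem_jets}. We write $\mu,\sigma,\ell$ for the coefficients at $\hat y$, and $\mu',\sigma',\ell'$ for those at $\hat y'$. The quantity $\|\hat y-\hat y'\|$ is bounded independently of $\delta$ and $\varepsilon$, so $|\hat t-\hat t'|\le C\sqrt\delta$. The three maps in (V4) are uniformly continuous on $Q\times B$. We can therefore choose $\delta=\delta(\varepsilon)\le\varepsilon$ so that, for all $\beta$,
\begin{equation}\label{coeff}
|\mu-\mu'|+|\sigma-\sigma'|+\|(\ell-\ell')1_{|z|<1}\|_{L^2(\nu)}\le C(|\hat x-\hat x'|+\varepsilon).
\end{equation}
Since the maximum at $\bar y$ is strict, semicontinuity gives, as $\varepsilon\to0$,
\[
\hat y,\hat y'\to\bar y,\qquad\|\hat y-\hat y'\|\to0,\qquad u(\hat y)\to u(\bar y),\qquad V(\hat y')\to V(\bar y).
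\]
For small $\varepsilon$, both points are thus at distance less than $r$ from $\bar y$. Also $u(\hat y)>\M u(\hat y)$, because $\M u$ is usc.

\textbf{Step 2. } Fix such an $\varepsilon$, and take the points $y_k,y_k'$ and the jets of Lemma \ref{lem_jets}. Every jet is realised by a $C^2$ function that touches locally \cite[Section 2]{CIL}, and $u(y_k)>\M u(y_k)$ for large $k$. Apply Lemma \ref{lem_point}(i) at $y_k$ to obtain $\beta_k$, apply part (ii) at $y_k'$ with the same $\beta_k$, and subtract. By (\ref{parab}), the difference of the integrands is at most $2\gamma^2/\varepsilon$ on $\mathcal N$. On $\mathcal N^c$ it is at most $C_\varepsilon(1+\gamma^m)$. Along a subsequence $\beta_k\to\beta$. With $P=(\hat x-\hat x')/\varepsilon$, Fatou's lemma and (\ref{matrix}) give
\begin{align*}
\eta\le{}&P\cdot(\mu-\mu')+\tfrac2\varepsilon|\sigma-\sigma'|^2+f^\beta(\hat y)-f^\beta(\hat y')+\int\big[D(z)-P\cdot(\ell-\ell')1_{|z|<1}\big]\nu(dz),\\
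D(z):={}&u(\hat y+\ell)-u(\hat y)-V(\hat y'+\ell')+V(\hat y').
\end{align*}
For $z\in\mathcal N$ both shifted points lie in $Q$, so maximality bounds the integrand by $|\ell-\ell'|^2/(2\varepsilon)$. On $\mathcal N^c$ we estimate the term with $P$ by the Cauchy--Schwarz inequality. By (\ref{coeff}),
\[
\eta\le\frac C\varepsilon(|\hat x-\hat x'|+\varepsilon)^2+f^\beta(\hat y)-f^\beta(\hat y')+\int_{\mathcal N^c}D\,d\nu .
\]

\textbf{Step 3. } Let $\varepsilon\to0$ along a sequence for which $\beta$ converges to some $\bar\beta$. Fatou's lemma gives
\[
\eta\le\int_{\mathcal N^c}\big[(u-V)(\bar y+\ell(\bar y,\bar\beta,z))-(u-V)(\bar y)\big]\nu(dz)\le0,
\]
a contradiction. \eop

\begin{lemma}\label{lem_coercive}
Suppose that there is a continuous function $w_0$ with $w_0>\M w_0$. If $u$ is an usc subsolution, $V$ is an lsc supersolution and $V-u\to\infty$, then $u\le V$.
\end{lemma}

\pf Otherwise $u-V-\eta(T-t)$ has a positive maximum for some $\eta>0$. Its maximum points form a compact set. Choose $\bar y$ in this set so that $u-w_0$ is largest.

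Suppose that $u(\bar y)\le\M u(\bar y)$. Then $u(\bar y)\le u(y')+K(\bar y,\zeta)$ for some $\zeta\in Z(\bar y)$, where $y'=(\bar t,\Gamma(\bar y,\zeta))$. Since $V(\bar y)\ge V(y')+K(\bar y,\zeta)$, the point $y'$ is also a maximum point. Since $w_0(\bar y)>w_0(y')+K(\bar y,\zeta)$, it has a larger value of $u-w_0$. This is impossible, so $u(\bar y)>\M u(\bar y)$.

If $\bar y\in\partial^+S_T$, then $u\le g\le V$ at $\bar y$, so the maximum is not positive. If $\bar y\in S_T$, we contradict Proposition \ref{prop_max}, applied to $V+\eta(T-t)$. \eop

\subsection{Gluing supersolutions}

\begin{proposition}\label{prop_glue}
Let $(w_0,w)$ be a moderate pair. There are classical supersolutions $w^R$, $R\ge1$, and constants $C_R$ such that $w^R\ge w-C_R$ on $E$, and $w^R\to w_0$ pointwise as $R\to\infty$.
\end{proposition}

\pf Choose a convex function $\chi$ on $\R$ that vanishes on $(-\infty,0]$ and is $C^2$ on $(0,\infty)$, with $\chi'(s)=s^{q-1}$ for $0<s\le1/2$ and $\chi'(s)=1$ for $s\ge1$. Put $\omega(s)=s\chi'(s)-\chi(s)$. The function $\omega$ is nondecreasing and equals $(1-1/q)s^q$ near $0$. So for $s>0$,
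\begin{equation}\label{chi}
s-1\le\chi(s)\le\min(s,Cs^q),\qquad\chi''(s)\le Cs^{q-2}1_{s\le1},\qquad(s\wedge1)^q\le C\omega(s).
\end{equation}
With a constant $\lambda$ to be fixed below, let $\rho(t)$ solve $\rho'=\lambda\rho\,a(2\rho)$, $\rho(0)=R$. By (\ref{osgood}), $\rho$ is finite on $[0,T]$. Define
\[
w^R=w_0+\rho\,\chi(G/\rho).
\]
By (\ref{chi}), $w_0\le w^R\le w$, $w^R\ge w-\rho(T)$ and $w^R-w_0\le CG^qR^{1-q}$. It remains to check the impulse inequality and the differential inequality.

\textbf{Impulses. } For fixed $t$, let $F(r_0,r_1)=r_0+\rho\chi((r_1-r_0)/\rho)$. Since $0\le\chi'\le1$, this function is nondecreasing in both arguments. It also commutes with the addition of a constant to both. For $y'=(t,\Gamma(y,\zeta))$ and $K=K(y,\zeta)$ we get
\[
w^R(y)=F(w_0(y),w(y))\ge F(w_0(y')+K,\,w(y')+K)=w^R(y')+K .
\]

\textbf{Differential inequality. } Put $s=G/\rho$, $s'=s(1+\Delta)>0$ and $\mathcal E=\chi(s')-\chi(s)-\chi'(s)(s'-s)$. The chain rule gives
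\begin{align*}
\A^\beta w^R+f^\beta={}&(1-\chi'(s))(\A^\beta w_0+f^\beta)+\chi'(s)(\A^\beta w+f^\beta)\\
&-\rho'\omega(s)+\rho\Big[\tfrac12s^2\chi''(s)\frac{|\sigma^T\nabla G|^2}{G^2}+\int\mathcal E\,d\nu\Big].
\end{align*}
The first line is nonpositive. By (\ref{chi}), $s^2\chi''(s)\le C\omega(s)1_{s\le1}$. For $|\Delta|\le1/2$, Taylor's formula gives $\mathcal E\le C\Delta^2\omega(s)1_{s\le2}$.

For $|\Delta|>1/2$, write $\mathcal E=\omega(s)+\chi(s')-\chi'(s)s'$. If $s\ge1$, this is at most $\omega(s)$. If $s<1$, it is at most $\omega(s)+Cs^q(1+|\Delta|)^q$. In both cases $\mathcal E\le C|\Delta|^q\omega(s)$.

By (\ref{vol}), the bracket is thus at most $C\omega(s)(a(G)1_{G\le2\rho}+1)\le C'\omega(s)a(2\rho)$. The constant $C'$ does not depend on $R$ or $\lambda$. With $\lambda=C'$ the second line is nonpositive as well. \eop

\subsection{A comparison result}

\pfof{Theorem \ref{thm_comp}} The growth conditions pass to the envelopes, so we may assume that $u$ is usc and $V$ is lsc. If $\tilde w$ is a classical supersolution and $0\le s\le1$, then $(1-s)V+s\tilde w$ is a supersolution, because $\A^\beta$ is linear and $\M$ is convex.

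(a): For $s\in(0,1)$ we have $(1-s)V+sw_0-u\to\infty$. Apply Lemma \ref{lem_coercive} and let $s\to0$.

(b): Let $w-V\le C_1G$ with $C_1\ge1$, and put $\theta=1-1/(2C_1)$. We claim that
\begin{equation}\label{Ps}
u\le(1-s)V+sw_0
\end{equation}
for $s=1,\theta,\theta^2,\dots$ The theorem then follows as $s\to0$.

Since $w^R-u\ge w-u-C_R\to\infty$, Lemma \ref{lem_coercive} gives $u\le w^R$. Letting $R\to\infty$ proves (\ref{Ps}) for $s=1$. If (\ref{Ps}) holds for some $s\in(0,1]$, then
\begin{align*}
(1-\theta s)V+\theta s\,w^R-u&\ge s\big[(1-\theta)V+\theta w-w_0\big]-C_R\\
&=s\big[G-(1-\theta)(w-V)\big]-C_R\ \ge\ \tfrac s2G-C_R\ \to\ \infty .
\end{align*}
By Lemma \ref{lem_coercive}, $u\le(1-\theta s)V+\theta s\,w^R$. Letting $R\to\infty$ gives (\ref{Ps}) with $\theta s$ in place of $s$. \eop

\section{Additive impulses}\label{sec_add}

Assumption \ref{assA} holds throughout this section. It implies Assumptions \ref{assV} and \ref{assE}, with $p=1$.

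\subsection{Preliminaries}

The function $h$ is the gauge of the convex hull of $\{\zeta/c(\zeta):\zeta\in Z\}$, which is a compact neighbourhood of $0$. So $h$ is sublinear and comparable to $|x|$, with $h\le c$ on $Z$ and $h\ge\M h$. By Carath\'eodory's theorem, the minimum defining $h$ is attained with at most $d+1$ terms.

For an $L$-Lipschitz function $k$ on $\R^d$, let $k_r$ be its mollification at scale $r\le1$. Then
\begin{equation}\label{moll}
|k_r-k|\le Lr,\qquad|\A^\beta k_r|\le CL/r,\qquad k\ge\M k\ \Rightarrow\ k_r\ge\M k_r .
\end{equation}
The coefficients are bounded. So for large $\lambda_0$, the function $\Pi=e^{\lambda_0(T-t)}\jb x^2$ and all its translates in $x$ satisfy $\A^\beta\Pi\le0$.

\begin{lemma}\label{lem_basic}
\begin{enumerate}[(i)]
\item There is a constant $C_0$ such that every $b:\R^d\to[-\infty,\infty)$ with $b\ge\M b$ satisfies $b(x')\le b(x)+h(x'-x)+C_0$ for all $x,x'$.
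\item Let $V$ be a continuous supersolution, and let $k$ be $L$-Lipschitz with $k\le V(s,\cdot)$. Then $V(t,\cdot)\ge k-C_L\sqrt{s-t}$ for $t\le s$. The constant $C_L$ depends only on $L$, $T$ and the bounds on $\mu,\sigma,\ell,f$.
\end{enumerate}
\end{lemma}

\pf (i): Write $x'-x=\sum_jt_j\zeta_j$ optimally, and apply each $\zeta_j$ exactly $\lfloor t_j\rfloor$ times. The remaining displacement is bounded. Since $Z$ contains a ball around $0$, it can be achieved by a bounded number of impulses.

(ii): For suitable $C$ and any $\varepsilon>0$, the function $\varphi=k_r-Lr-C(s-t)/r-\varepsilon\Pi$ satisfies $\A^\beta\varphi+f^\beta>0$. By (i), $V$ has linear growth, so $V-\varphi$ attains its minimum on $[0,s]\times\R^d$. The supersolution property excludes a minimum with $t<s$. Hence $V\ge\varphi$. Let $\varepsilon\to0$ and take $r=\sqrt{(s-t)/T}$. \eop

By (\ref{moll}), for large $C$ the functions
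\begin{equation}\label{addpair}
w_0=C(T-t+1),\qquad w=h_1+2C(T-t+1)
\end{equation}
are classical supersolutions, and $w_0$ is strict. Their gap $G$ is Lipschitz and comparable to $\jb x$. So the pair is moderate, with $q=2$ and constant $a$. By Theorem \ref{thm_main}, $v$ is a continuous solution and is bounded above.

\subsection{The uniqueness classes}

\pfof{Theorem \ref{thm_add}(i)} Lemma \ref{lem_basic}(i) gives $-C\jb x\le u\le h+C$. Theorem \ref{thm_comp}(b) with the pair (\ref{addpair}) then shows that $v\le u$, and that $u=v$ if $h-u\to\infty$. If $u=v$, then $\M^nu\le\sup v-n\min c$, so $u_\infty\equiv-\infty$.

It remains to show that $u_\infty\not\equiv-\infty$ if $h-u$ does not tend to infinity. In that case there are $t_n\to t$ and $|x_n|\to\infty$ with $u(t_n,x_n)\ge h(x_n)-C$. Put $b_n(x)=h(x_n)-h(x_n-x)$. Lemma \ref{lem_basic}(i) gives $u(t_n,\cdot)\ge b_n-C$. The $b_n$ are equi-Lipschitz and vanish at $0$. A subsequence therefore converges locally uniformly to a Lipschitz function $b$, and
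\begin{equation}\label{minorant}
u(t,\cdot)\ge b-C .
\end{equation}

We show that $b$ is a fixed point. Sublinearity of $h$ gives $b_n\ge\M b_n$. For fixed $x$ and large $n$, an optimal representation of $x_n-x$ has a coefficient $t_j\ge1$. Then $h(x_n-x-\zeta_j)\le h(x_n-x)-c(\zeta_j)$, so $\M b_n(x)\ge b_n(x)$. In the limit $\M b=b$. Hence $u_\infty(t,\cdot)\ge b-C$. \eop

\pfof{Theorem \ref{thm_add}(ii)} Let $v_n$ be the value function for the terminal payoff $g_n=g\vee(b\wedge n)$. This payoff again satisfies Assumption \ref{assA}. The sequence $v_n$ increases, and by Lemma \ref{lem_classes}
\[
v\le v_n\le(b^+)_1+C(T-t+1),
\]
because the right-hand side is a classical supersolution for every $n$.

The $v_n$ are equicontinuous. Indeed, apply the same control and the same impulses from two starting points. The impulses cancel in the difference of the two paths, so Gronwall's lemma shows that the $v_n$ are $L$-Lipschitz in $x$, with $L$ independent of $n$. Next, fix $s>0$ and put $k=v_n(s,\cdot)$. On $[0,s]$, the function $v_n$ solves the problem with terminal payoff $k$. By (\ref{moll}), $k_r+Lr+C(s-t)/r$ is a classical supersolution of that problem, and Theorem \ref{thm_comp}(b) places $v_n$ below it. Together with Lemma \ref{lem_basic}(ii), this gives $|v_n(t,x)-v_n(s,x)|\le C\sqrt{s-t}$.

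Thus $v_n\to u$ and $\M v_n\to\M u$ locally uniformly, with a common linear growth bound. If a test function touches $u$ at $y_0\in S_T$, perturb it by $\pm\varepsilon|y-y_0|^2$. Up to additive constants, it then touches the $v_n$ at points converging to $y_0$. Letting $n\to\infty$ and $\varepsilon\to0$ shows that $u$ solves (\ref{qvi}) in $S_T$.

The function $v(T,\cdot)\vee b$ lies above $g_n$ and above its own image under $\M$. It therefore lies above $v_n(T,\cdot)$, and so $u(T,\cdot)=v(T,\cdot)\vee b$. Suppose that $u>\M u$ at a point $(T,x)$. Then $u>\M b=b$ there, so $u=v>\M v$, and hence $u=g$. This proves the terminal condition. Finally, $\M^ju(T,\cdot)=\M^jv(T,\cdot)\vee b$ decreases to $b$.

If $b-\Phi$ is bounded above, then so is $u-\Phi$, and $u\ne v$. Conversely, let $u\ne v$ be a continuous solution with $u-\Phi$ bounded above. Then (\ref{minorant}) provides a Lipschitz fixed point $b$ with $b-\Phi$ bounded above. \eop

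\subsection{Classification}

We need two lemmas. The first shows that traces are Lipschitz. The second replaces an arbitrary continuous supersolution by a Lipschitz one.

\begin{lemma}\label{lem_trace}
Assume (\ref{tight}), and let $u$ be a continuous solution. For each $t$, the function $b=u_\infty(t,\cdot)$ is either identically $-\infty$, or finite with Lipschitz constant at most that of $c$.
\end{lemma}

\pf The function $b$ is a decreasing limit of continuous functions, and $Z$ is compact. So $b$ is usc and $\M b=b$. By Lemma \ref{lem_basic}(i) we may assume that $b$ is finite everywhere.

Fix $x$, and choose successive optimal impulses $\zeta_1,\zeta_2,\dots$ for $b$, starting from $x$. Then
\[
\sum_{j\le n}c(\zeta_j)=b\Big(x+\sum_{j\le n}\zeta_j\Big)-b(x)\le\sum_{j\le n}h(\zeta_j)+C_0 .
\]
Hence $(c-h)(\zeta_j)\to0$. By (\ref{tight}) there is $r>0$, independent of $x$, such that $Z$ contains the closed ball of radius $r$ around some $\zeta_j$. For $|x'-x|\le r$, start from $x'$ and apply $\zeta_1,\dots,\zeta_{j-1}$ and then $\zeta_j+x-x'$. This gives $b(x')\ge b(x)+c(\zeta_j)-c(\zeta_j+x-x')$, and the claim follows. \eop

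\begin{lemma}\label{lem_reg}
Let $V$ be a continuous supersolution, and let $L\ge1$ exceed the Lipschitz constant of $h$. There are constants $L'$ and $C$ such that for each $\delta\in(0,T)$ there is a continuous function $V^\delta$ on $[\delta,T]\times\R^d$, $L'$-Lipschitz in $x$, with the following properties.
\begin{enumerate}[(a)]
\item $V^\delta\ge\M V^\delta$, and $\A V^\delta+f\le0$ in the viscosity sense for $\delta<t<T$.
\item If $k$ is $L$-Lipschitz, $k\le V(s,\cdot)$ and $|s-t|\le\delta$, then $k\le V^\delta(t,\cdot)$.
\item $V^\delta(t,x)\le V(t-\delta,x')+L'|x-x'|+C\sqrt\delta$ for all $x,x'$.
\end{enumerate}
\end{lemma}

\pf Let $r(\xi)=(\delta^2+|\xi|^2)^{1/2}$ and $L(t)=Le^{\lambda(T-t)}$, with $\lambda$ to be chosen. Put $L'=L(0)$ and
\[
V^\delta(t,x)=\min_{x'}\big\{V(t-\delta,x')+L(t)\,r(x-x')\big\}+C_L\sqrt{2\delta}.
\]
By Lemma \ref{lem_basic}(i), the minimum is attained at bounded distance from $x$. So $V^\delta$ is continuous. The Lipschitz bound and (c) are immediate, (b) follows from Lemma \ref{lem_basic}(ii), and $V^\delta\ge\M V^\delta$ follows from translation invariance.

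Let $\varphi$ touch $V^\delta-C_L\sqrt{2\delta}$ from below at $y=(t,x)$. Let $x'$ be a minimiser, and put $y'=(t-\delta,x')$. For $s$ near $t$ and all $i,j\in\R^d$,
\[
V(s-\delta,x'+j)\ge\Psi(s,i,j):=\varphi(s,x+i)-L(s)\,r(x-x'+i-j),
\]
with equality at $(t,0,0)$. Let $\mathcal Q(i,j)$ be the Hessian form of $\Psi$ in $(i,j)$ at this point. Since $i\mapsto\Psi(t,i,0)$ is maximal at $0$, we have $\nabla_i\Psi=0$ and $\mathcal Q(i,0)\le0$. For $\eta>0$, the maximiser of $i\mapsto\mathcal Q(i,j)-\eta|i|^2$ is therefore a linear function $\Lambda j$. The function $(s-\delta,x'+j)\mapsto\Psi(s,\Lambda j,j)$ touches $V$ from below at $y'$. Its Hessian form is at least $\mathcal Q(i,j)-\eta|i|^2$ for every $i$.

Apply Lemma \ref{lem_point}(ii) at $y'$, and mark the coefficients at $y'$ by a prime. Take $(i,j)$ to be corresponding columns of $(\sigma,\sigma')$ in the second order term, and $(\ell,\ell')$ in the integral. Let $\eta\to0$. With $r$ and its derivatives evaluated at $\xi=x-x'$, we obtain
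\begin{align*}
\A^\beta\varphi(y)+f^\beta(y')\le L(t)\Big[&-\lambda r+(\mu-\mu')\cdot\nabla r+\tfrac12\tr\big((\sigma-\sigma')(\sigma-\sigma')^TD^2r\big)\\
&+\int\big(r(\xi+\ell-\ell')-r-\nabla r\cdot(\ell-\ell')1_{|z|<1}\big)\,d\nu\Big].
\end{align*}
Now $r=|y-y'|$, $|\nabla r|\le1$, and $r(\xi+e)-r-\nabla r\cdot e\le|e|^2/(2r)$ for all $e$. By the Lipschitz assumptions, the bracket is at most $(C-\lambda)r$, and $f^\beta(y)\le f^\beta(y')+Cr$. The choice $\lambda=2C$ proves (a). \eop

\pfof{Theorem \ref{thm_add}(iii)} Let $u$ be a continuous solution and $V$ a continuous supersolution with $u_\infty\le V$. We prove that
\begin{equation}\label{goal}
u(t,x)\le V(t,x')+L'|x-x'|\qquad\text{for all }t,x,x'.
\end{equation}
This implies all the claims. The case $V=u$ gives the Lipschitz property. The case $x'=x$ gives minimality, and with $u'_\infty\le u'$ it gives the statement on order.

Subtracting $(T-t)\sup f$ from $u$ and $V$, we may assume that $f\le0$. Take $L\ge1$ larger than the Lipschitz constants of $h$, $c$ and $g$, and take $V^\delta$ from Lemma \ref{lem_reg}. By property (b) and Lemma \ref{lem_trace},
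\begin{equation}\label{above}
V^\delta(T,\cdot)\ge g,\qquad V^\delta(t,\cdot)\ge u_\infty(s,\cdot)\quad\text{for }|s-t|\le\delta .
\end{equation}
By property (c) and continuity, it suffices to show that $u\le V^\delta$ for $t>\delta$. Suppose instead that $(u-V^\delta)(y_*)=2\kappa>0$ at some $y_*\in(\delta,T]\times\R^d$.

\textbf{Step 1: truncation from below. } For $\eta,R>0$ let $F(r)=\eta^{-1}\log(e^{\eta r}+e^{-\eta R})$. Then $F(r)\ge\max(r,-R)$, $0<F'<1$ and $0<F''\le\eta$. Also $F(r)\to r$ as $R\to\infty$. We claim that for every constant $r_0$,
\begin{equation}\label{chain}
\A F(V^\delta-r_0)+f\le C_1\eta\qquad\text{in the viscosity sense for }\delta<t<T,
\end{equation}
where $C_1$ does not depend on $\eta$, $R$ or $r_0$.

Let $\varphi$ touch $F(V^\delta-r_0)$ from below at $y$. Then $\tilde\varphi=r_0+F^{-1}(\varphi)$ is defined near $y$ and touches $V^\delta$ from below there. In particular $|\nabla\tilde\varphi(y)|\le L'$. With $F'$ evaluated at $V^\delta(y)-r_0$, Taylor's formula gives
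\[
\varphi(y+\ell)-\varphi(y)\le F'\,\big(V^\delta(y+\ell)-V^\delta(y)\big)+\tfrac12\eta(L'\gamma)^2 .
\]
Hence $\A^\beta\varphi+f^\beta\le F'H^\beta[\tilde\varphi,V^\delta]+(1-F')f^\beta+C_1\eta$ at $y$. Lemma \ref{lem_point}(ii) now gives (\ref{chain}).

\textbf{Step 2: an infinite chain of impulses. } Put
\[
\pi(t,x)=\varepsilon\Pi(t,x)+\frac\varepsilon{t-\delta}+(C_1\eta+\varepsilon)(T-t).
\]
We shall choose $\zeta_1,\zeta_2,\dots\in Z$. Write $\Xi_n=\sum_{j\le n}\zeta_j$ and $c_n=\sum_{j\le n}c(\zeta_j)$, and define on $(\delta,T]\times\R^d$
\[
\Psi_n(t,x)=u(t,x+\Xi_n)-c_n-F\big(V^\delta(t,x+\Xi_n)-c_n\big)-\pi(t,x).
\]
Fix $\eta$ and $\varepsilon$ small, and then $R$ large, so that $\Psi_0(y_*)\ge\kappa$. Since $u\ge\M u$, we have $\Psi_n\le u+R-\pi$. So all the sets $\{\Psi_n\ge\kappa\}$ lie in one compact subset of $(\delta,T]\times\R^d$, whatever the impulses are.

Suppose that $\zeta_1,\dots,\zeta_n$ have been chosen and that $\sup\Psi_n\ge\kappa$. Let $(t_n,x_n)$ be a maximum point of $\Psi_n$, and put $y_n=(t_n,x_n+\Xi_n)$ and $U_n=u(y_n)-c_n$. From $F(r)\ge\max(r,-R)$ we get
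\begin{equation}\label{bounds}
u(y_n)\ge V^\delta(y_n)+\kappa,\qquad-R\le U_n\le u(t_n,x_n).
\end{equation}
We claim that $u(y_n)\le\M u(y_n)$. If $t_n=T$, this follows from the terminal condition, since $u(y_n)>V^\delta(y_n)\ge g(y_n)$. If $t_n<T$, apply Proposition \ref{prop_max} to the function $F(V^\delta-c_n)+\pi(\cdot,\cdot-\Xi_n)$. By (\ref{chain}), it satisfies the required inequality with right-hand side $-\varepsilon$.

Choose $\zeta_{n+1}$ with $u(y_n)\le u(y_n+\zeta_{n+1})-c(\zeta_{n+1})$. Since $V^\delta\ge\M V^\delta$ and $F$ is increasing, $\Psi_{n+1}(t_n,x_n)\ge\Psi_n(t_n,x_n)\ge\kappa$. The construction therefore never stops.

\textbf{Step 3: passage to the trace. } By (\ref{bounds}), $(t_n,x_n,U_n)$ converges along a subsequence to some $(\bar t,\bar x,\bar U)$. For $n\ge k+j$,
\[
U_n+c_k\le\M^{n-k}u(t_n,x_n+\Xi_k)\le\M^ju(t_n,x_n+\Xi_k).
\]
Let $n\to\infty$ along the subsequence, using the continuity of $\M^ju$, and then let $j\to\infty$. This gives $\bar U+c_k\le u_\infty(\bar t,\bar x+\Xi_k)$ for every $k$. For large $k$ in the subsequence we have $|t_k-\bar t|\le\delta$. So (\ref{above}) and (\ref{bounds}) yield
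\[
\bar U+c_k\le V^\delta(t_k,\bar x+\Xi_k)\le V^\delta(y_k)+L'|\bar x-x_k|\le U_k+c_k-\kappa+L'|\bar x-x_k| .
\]
Cancel $c_k$ and let $k\to\infty$. We obtain $\kappa\le0$, a contradiction. This proves (\ref{goal}). \eop

\section{Conclusion}

Given a moderate pair, uniqueness for (\ref{qvi}) holds in the class (\ref{class}), whose members may grow at the same rate as $w$. In the additive model this class is the largest possible: among continuous solutions, $h-u\to\infty$ singles out the value function. Under (\ref{tight}), all other continuous solutions are distinguished by what an infinite chain of impulses earns, namely $u_\infty$.

Some questions are not settled here. We have treated only a finite horizon and compact impulse sets. The classification uses translation invariance and (\ref{tight}), and we do not know whether (\ref{tight}) is necessary. We have shown that every Lipschitz fixed point occurs as a trace at time $T$, but we have not determined which dependence of $u_\infty$ on time is possible.

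\section{Appendix}

The following variant of the nonlocal Jensen--Ishii lemma of \cite{JK,BI} is used in Proposition \ref{prop_max}. A superjet of $u$ at $y$ is a pair $(P,X)$ with $u(y+j)\le u(y)+P\cdot j+\frac12Xj\cdot j+o(|j|^2)$. Subjets are defined by the reverse inequality. In this appendix, derivatives are taken in all variables.

\begin{lemma}\label{lem_jets}
Let $Q\subset\R^n$ be compact, let $u$ be usc and $V$ lsc on $Q$, and let $\|j\|^2=Aj\cdot j$ with $A$ symmetric and positive definite. There is a maximum point $(\hat y,\hat y')$ of $u(y)-V(y')-\frac12\|y-y'\|^2$ on $Q\times Q$ with the following property. There are points $y_k\to\hat y$ and $y'_k\to\hat y'$, superjets $(P_k,X_k)$ of $u$ at $y_k$, and subjets $(P'_k,Y_k)$ of $V$ at $y'_k$, such that
\[
u(y_k)\to u(\hat y),\qquad V(y'_k)\to V(\hat y'),\qquad P_k,P'_k\to A(\hat y-\hat y'),
\]
and
\begin{gather}
X_kj\cdot j-Y_ki\cdot i\le4\|j-i\|^2+o(1)|i|^2\qquad\text{for all }i,j,\label{matrix}\\
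u(y_k+j)\le u(y_k)+P_k\cdot j+\|j\|^2,\qquad V(y'_k+j)\ge V(y'_k)+P'_k\cdot j-\|j\|^2.\label{parab}
\end{gather}
Each inequality in (\ref{parab}) holds whenever the shifted point lies in $Q$.
\end{lemma}

\pf For $\xi\in\R^n$ let
\[
\tilde u(\xi)=\max_{y\in Q}\{u(y)-\|y-\xi\|^2\},\qquad\tilde V(\xi)=\min_{y'\in Q}\{V(y')+\|y'-\xi\|^2\}.
\]
The functions $\tilde u+\|\cdot\|^2$ and $\|\cdot\|^2-\tilde V$ are convex. The maximum of $\tilde u-\tilde V$ equals the maximum in the statement; let it be attained at $\hat\xi$. Apply Aleksandrov's theorem and Jensen's lemma \cite[Theorem A.2, Lemma A.3]{CIL} to $\tilde u-\tilde V-|\xi-\hat\xi|^4$. They give points $\xi_k\to\hat\xi$ at which $\tilde u$ and $\tilde V$ are twice differentiable, with $\nabla(\tilde u-\tilde V)(\xi_k)\to0$ and $D^2(\tilde u-\tilde V)(\xi_k)\le o(1)I$.

Let $y_k$ and $y'_k$ attain $\tilde u(\xi_k)$ and $\tilde V(\xi_k)$. Then
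\[
P_k:=\nabla\tilde u(\xi_k)=2A(y_k-\xi_k),\qquad P'_k:=\nabla\tilde V(\xi_k)=2A(\xi_k-y'_k).
\]
Pass to a subsequence with limit $(\hat y,\hat y')$. By semicontinuity, these points attain $\tilde u(\hat\xi)$ and $\tilde V(\hat\xi)$, and the function values converge. So $(\hat y,\hat y')$ is a maximum point, and $\hat\xi$ is its midpoint. This gives the limit of $P_k$ and $P'_k$.

For all $i$ we have $u(y_k+j)\le\tilde u(\xi_k+i)+\|y_k+j-\xi_k-i\|^2$. The choice $i=0$ gives the first part of (\ref{parab}). In general, expansion gives
\[
u(y_k+j)\le u(y_k)+P_k\cdot j+\tfrac12D^2\tilde u(\xi_k)i\cdot i+\|j-i\|^2+o(|i|^2).
\]
Define $X_k$ by $X_kj\cdot j=\min_i\{D^2\tilde u(\xi_k)i\cdot i+4\|j-i\|^2\}$. Since $D^2\tilde u\ge-2A$, the minimiser exists and is linear in $j$. Hence $(P_k,X_k)$ is a superjet.

Similarly, $V(y'_k+j)\ge\tilde V(\xi_k+i)-\|y'_k+j-\xi_k-i\|^2$. The choice $i=0$ gives the second part of (\ref{parab}). The choice $i=j$ shows that $(P'_k,Y_k)$ is a subjet, with $Y_k=D^2\tilde V(\xi_k)$. Finally, (\ref{matrix}) follows from the definition of $X_k$ and from $D^2\tilde u(\xi_k)\le Y_k+o(1)I$. \eop

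\end{document}
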